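# An uncertainty principle for the orthogonal regularization of deep projective priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Orthogonal Regularization (SOR) trains a learned projection $P$ to make $P(z)$ orthogonal to $z-P(z)$. Its purpose is to lower the restricted Lipschitz constant $\beta$, which governs generalized projected gradient descent. We ask how orthogonal a *continuous* projection, such as a neural network, can be, and at what cost. For $k$-sparse vectors in $\mathbb R^n$, we show that the two goals conflict: the worst-case orthogonality defect $\Psi$ of every continuous projection satisfies $\Psi\beta\ge\sqrt k$. For $k\ge2$, the infimum of $\beta$ subject to $\Psi\le\varepsilon$ is exactly $\max\{\sqrt{k+1},\sqrt k/\varepsilon\}$. The conflict persists for the averaged loss used in training. Among $L$-Lipschitz projections with $\beta\le b$, the least SOR loss is of order $b^{-n}L^{-k}$. Hence every minimizer of SOR among $L$-Lipschitz projections has $\beta$ of order $L$, the worst order possible. For complex models, by contrast, exact orthogonality costs at most a constant factor.

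## 1. Introduction

Suppose that an element $\hat x$ of a low-dimensional model set $\Sigma\subset\mathbb R^n$ is observed through $y=\mathbf A\hat x+e$. Given a map $P:\mathbb R^n\to\Sigma$, generalized projected gradient descent (GPGD) estimates $\hat x$ by iterating
$$x_{j+1}=P(x_j)-\gamma\mathbf A^T(\mathbf AP(x_j)-y).\tag{1.1}$$
When $P$ is a neural network, it is called a deep projective prior. Let $\delta$ be the restricted isometry constant of $\gamma\mathbf A^T\mathbf A$ and $\beta$ the restricted Lipschitz constant of $P$. If $\delta\beta<1$, the error decays like $(\delta\beta)^j$, up to a noise term [1, 2].

The nearest-point projection has $\beta\le2$. When $\Sigma$ is a cone, its output is also orthogonal to its residual. Joundi, Traonmilin and Newson [1] therefore penalize, during training, the absolute cosine $\psi_P(z)$ between $P(z)$ and $z-P(z)$. They bound $\beta$ in terms of $\Psi_P=\sup\psi_P$ and of a second quantity $\Phi_P$, and they leave open whether their penalty also controls $\Phi_P$.

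However, a network is continuous, and the nearest-point projection onto a nonconvex set is not. This leads to the question of this paper: *how small can the orthogonality defect of a continuous projection be, and what does making it small do to $\beta$?*

### 1.1. Contributions

We answer this question for the set $\Sigma_k$ of $k$-sparse vectors.

- In Section 2.2, we prove that $\Psi_P\,\beta(P)\ge\sqrt k$ for every continuous projection. A small $\Psi_P$ also forces a large $\Phi_P$, and it makes GPGD fail for some nearly isometric $\mathbf A$.
- In Section 2.3, we construct continuous projections with arbitrarily small defect and determine the exact trade-off.
- In Section 2.4, we find the optimal order of the SOR loss itself and deduce that its minimizers have the worst order of $\beta$.

Section 3 treats image manifolds and complex models.

### 1.2. Related work

The restricted Lipschitz constant was introduced in [2], where hard thresholding is shown to have $\beta\le(1+\sqrt5)/2$ and to be nearly optimal. The framework has since been extended to inexact projections [3], regularization by denoising [4] and diffusion priors [5]. The only relation between $\Psi_P$ and $\beta$ that we know of is the upper bound of [1], recalled in (2.1). We know of no earlier lower bound on $\Psi_P$ or on the SOR loss.

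The closest result in spirit is due to Liu and Barber [6]. They show that every continuous sparse thresholding operator has relative concavity at least one, and they turn such bounds into bad stationary points. Proposition 2.4 adapts the latter idea, which is also anticipated in [2, Remark 2.2]. Their work involves neither $\psi_P$ nor $\beta$. Soft thresholding at the $(k+1)$-th largest magnitude, which we use near the model, is studied in [7, 8]. Other topological limits of continuous autoencoders appear in [9].

The first step of Lemma B.1 borrows from the Wecken–Shi theory of deformations of polyhedra (see [10]), in which fixed point indices are moved between simplices and merged. For standard algebraic topology we refer to [11].

## 2. Orthogonality and restricted Lipschitz constants of continuous projections

The proofs are deferred to the appendices.

### 2.1. Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{Lip}$ for the global Lipschitz constant, and $P_\Sigma^\perp$ for the nearest-point projection.

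**Definition 2.1 (Projection).** A *projection* onto $\Sigma$ is a map $P:\mathbb R^n\to\Sigma$ that fixes every point of $\Sigma$. Its *restricted Lipschitz constant* $\beta(P)$ is the least $\beta\le\infty$ such that $\|P(z)-x\|\le\beta\|z-x\|$ for all $z\in\mathbb R^n$ and $x\in\Sigma$.

**Definition 2.2 (Orthogonality defect and SOR loss [1]).** Set
$$\psi_P(z)=\frac{|\langle P(z),z-P(z)\rangle|}{\|P(z)\|\,\|z-P(z)\|},\qquad \Psi_P=\sup_z\psi_P(z),\qquad \mathcal R(P)=\int_{[0,1]^n}\psi_P(z)\,dz,$$
with $\psi_P(z)=0$ when the denominator vanishes. With the supremum taken over $z\notin\Sigma$ for which the angles are defined, set
$$\Phi_P^2=\sup_z\frac{2\sin\angle(P(z),P_\Sigma^\perp(z))}{\sin^2\angle(z,P_\Sigma^\perp(z))}.$$

For homogeneous proximinal $\Sigma$ and $\Psi_P^2+\Phi_P^2<1$, the bound of [1] reads
$$\beta(P)\le\beta(P_\Sigma^\perp)+\frac{\Psi_P}{\sqrt{1-\Psi_P^2-\Phi_P^2}}+\Phi_P.\tag{2.1}$$

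In the rest of Section 2, $\Sigma=\Sigma_k$ with $1\le k<n$. Let $\lambda(z)$ be the $(k+1)$-th largest of the $|z_j|$, so that $\lambda(z)\le\operatorname{dist}(z,\Sigma_k)$. Define
$$T(z)_j=\operatorname{sign}(z_j)\,(|z_j|-\lambda(z))_+,\qquad d(z)=\frac{\operatorname{dist}(z,\Sigma_k)}{\|z\|}.$$
The soft thresholding $T$ is a globally Lipschitz projection.

### 2.2. An uncertainty principle

**Theorem 2.3.** *Every continuous projection $P$ onto $\Sigma_k$ satisfies $\Psi_P>0$ and*
$$\beta(P)\ge\max\Big\{\sqrt{k+1},\ \frac{\sqrt k}{\Psi_P}\Big\}.$$
*If $\Psi_P\le1/2$, then also $\Phi_P\ge\sqrt k/\Psi_P$. Soft thresholding attains both bounds on $\beta$: it has $\beta(T)=\sqrt{k+1}$ and $\Psi_T=\sqrt{k/(k+1)}$.*

So for continuous projections onto $\Sigma_k$, the two error terms in (2.1) cannot both be small. Hard thresholding, which has $\Psi=0$ and $\beta<2$, escapes only through its discontinuity. The next proposition shows that the damage reaches the algorithm and is not confined to its guarantee.

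**Proposition 2.4.** *Let $P$ be a continuous projection onto $\Sigma_k$, and consider (1.1) with $\gamma=1$ and $e=0$.*

1. *There are $\hat x\in\Sigma_k\setminus\{0\}$ and an invertible $\mathbf A$ with $\|\mathbf I-\mathbf A^T\mathbf A\|_{\rm op}\le\Psi_P/\sqrt k$ such that, starting from $x_0=0$, we have $x_j=x_1\neq\hat x$ and $P(x_j)=0$ for all $j\ge1$.*
2. *If $1<b<\beta(P)$, there are $\hat x\in\Sigma_k$ and an invertible $\mathbf A$ with $\|\mathbf I-\mathbf A^T\mathbf A\|_{\rm op}<1/b$ such that (1.1) has a fixed point $z$ with $P(z)\ne\hat x$.*

### 2.3. The exact trade-off

It is not obvious that $\Psi_P$ can be small at all, and for $k=1$ it cannot. Along the segment from $e_1$ to $e_2$, the output stays on the ray of $e_1$ until its first zero, and on the ray of $e_2$ after its last zero. The first zero comes no later than the midpoint, or the last comes no earlier. In both cases $\Psi_P\ge1/\sqrt2$.

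For $k\ge2$ there is room to turn. Within a thin layer around the model, we can steer the direction of the output until it points away from $z$. The projection of $z$ onto that ray then vanishes at no cost in $\psi_P$. The field of directions has unavoidable singularities, but we can place them where all nearby directions are almost orthogonal to $z$ or point away from it.

**Proposition 2.5.** *Let $2\le k<n$. There is $C=C(n,k)$ such that, whenever $0<\theta\le\rho\le1/(16\sqrt k)$, some positively homogeneous semialgebraic projection $Q$ onto $\Sigma_k$ satisfies*
$$\Psi_Q\le C\rho,\qquad\beta(Q)\le C/\rho,\qquad\operatorname{Lip}(Q)\le C/\theta,\qquad\mathcal R(Q)\le C\rho^n\theta^k.$$

Splicing $Q$ with $T$ removes all dependence on $C$ and on $n$.

**Theorem 2.6.** *For $2\le k<n$ and $0<\varepsilon<1$,*
$$\inf\big\{\beta(P):P\text{ a continuous projection onto }\Sigma_k,\ \Psi_P\le\varepsilon\big\}=\max\Big\{\sqrt{k+1},\ \frac{\sqrt k}{\varepsilon}\Big\}.$$

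### 2.4. Minimizers of the stochastic orthogonal regularization

Training acts on the mean $\mathcal R(P)$, not on the supremum $\Psi_P$. A steep map can confine its defect to a small set, so we fix a budget $L$ for the global Lipschitz constant. Let $\mathcal P_L$ be the set of $L$-Lipschitz projections onto $\Sigma_k$. Every $P\in\mathcal P_L$ has $\beta(P)\le L$.

**Theorem 2.7.** *Let $2\le k<n$. There are $c,C>0$, depending only on $n$ and $k$, such that for all $C\le b\le L$,*
$$c\,b^{-n}L^{-k}\le\inf\{\mathcal R(P):P\in\mathcal P_L,\ \beta(P)\le b\}\le C\,b^{-n}L^{-k}.$$
*Moreover, $\mathcal R(P)\,\beta(P)^n\operatorname{Lip}(P)^k\ge c$ for every Lipschitz projection $P$ onto $\Sigma_k$.*

**Corollary 2.8.** *Let $L\ge C$. Then $\mathcal R$ attains its minimum on $\mathcal P_L$, and this minimum is of order $L^{-n-k}$. If $P\in\mathcal P_L$ and $\mathcal R(P)\le\Lambda\min_{\mathcal P_L}\mathcal R$, then*
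$$\beta(P)\ge\Big(\frac c{C\Lambda}\Big)^{1/n}L.$$

For training data in $\Sigma_k$, the autoencoding error vanishes on all of $\mathcal P_L$. On this class, the regularized autoencoder loss of [1] is therefore a multiple of $\mathcal R$. Its minimizers have $\beta$ of order $L$, although for large $L$ the class contains $T$, with $\beta(T)=\sqrt{k+1}$. By Proposition 2.4, they give GPGD a spurious fixed point for some $\mathbf A$ with restricted isometry constant $O(1/L)$.

**Remark 2.9.** Our constructions vanish on an open set, but the results do not depend on the convention that $\psi_P=0$ there. Let $Z$ be the zero set of one of these maps $P$, and let $0<\eta<1$. Identify $\operatorname{span}(e_1,e_2)$ with $\mathbb C$ and put
$$E(z)=\tfrac12(1-e^{i\phi(z)})(z_1+iz_2),\qquad\phi(z)=\eta\operatorname{dist}(z,\mathbb R^n\setminus Z)/\|z\|.$$
Then $E$ is $2\eta$-Lipschitz, vanishes outside $Z$, and satisfies $\langle E(z),z-E(z)\rangle=0$ and $\|E(z)\|\le\eta\|z\|/2$. For $z\in Z$ and $x\in\Sigma_k$ we have $\|z\|\le2\beta(P)\|z-x\|$. So $P+E$ is a projection with the same defect and with $\beta(P+E)\le(1+\eta)\beta(P)$. It is nonzero almost everywhere, because the semialgebraic set $Z$ has a null boundary.

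## 3. Other model sets

An obstruction to uniform orthogonality also holds for closed manifolds of positively correlated images, such as images with positive pixel values.

**Proposition 3.1.** *Let $\mathcal M$ be a compact smooth submanifold of the unit sphere, without boundary and of dimension $p\ge1$. Suppose that $\langle x,x'\rangle\ge a>0$ for all $x,x'\in\mathcal M$. Then every continuous projection onto $\Sigma=\mathbb R\mathcal M$ has $\Psi_P\ge a$.*

The obstruction disappears when the model allows the phase to be turned.

**Proposition 3.2.** *Let $\Sigma\subset\mathbb C^N$ be stable under multiplication by complex scalars, and use the real inner product. For every continuous projection $P$ onto $\Sigma$, there is a continuous projection $\tilde P$ with $\Psi_{\tilde P}=0$ and $\beta(\tilde P)\le2\beta(P)+3$.*

## 4. Discussion and limitations

- The results concern exact projections onto a fixed model, which is the theoretical setting of [1]. They do not contradict its experiments. Trained denoisers are not exact projections, and the denoising loss competes with SOR near the model.
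- The lower bounds hold for every architecture. The matching constructions are semialgebraic maps, and we do not realize them with a particular network.
- Theorems 2.3 and 2.6 are exact and independent of $n$. The constants in Theorem 2.7 depend on $n$ and $k$ and are not optimized, so Corollary 2.8 describes the regime of large $L$.
- The matrices in Proposition 2.4 depend on $P$. We make no claim about typical measurements.

## 5. Conclusion

For continuous projections onto real sparse vectors, orthogonality beyond that of soft thresholding must be paid for in the restricted Lipschitz constant, at a price that we have determined exactly. A small SOR loss is compatible with a bounded constant if $L$ is large, but minimizing the loss is not. The argument for the exponent $n+k$ uses that SOR samples only the positive orthant. It would be interesting to know whether another sampling distribution has well-behaved minimizers.

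## Appendix A. Proofs of Theorem 2.3 and Proposition 2.4

In all appendices, we identify $\mathbb R^k$ with $\operatorname{span}(e_1,\dots,e_k)$ and write $\Pi$ for the coordinate projection onto it. We set $D=\{\xi\in\mathbb R^k:\xi\ge0,\ \|\xi\|_1\le1\}$. We will use the following fact:
$$\text{if }x\in\Sigma_k\text{ and }\Pi x\text{ has }k\text{ nonzero coordinates, then }x=\Pi x.\tag{A.1}$$

*Proof of Theorem 2.3.* Let $\Delta=\operatorname{conv}(e_1,\dots,e_{k+1})$. The map $\Pi:\Delta\to D$ is a homeomorphism, and $\Pi P=\Pi$ on $\partial\Delta\subset\Sigma_k$. By Brouwer degree, $\Pi P(\Delta)\supset D$.

Put $u=(e_1+\dots+e_k)/\sqrt k$. By (A.1), for each small $t>0$ there is $z_t\in\Delta$ with $P(z_t)=tu$. Along a sequence $t\to0$, the points $z_t$ converge to some $z\in\Delta$ with $P(z)=0$. In particular $z\notin\Sigma_k$, so
$$0<d(z)=\frac{\min_{j\le k+1}z_j}{\|z\|}\le\frac1{\sqrt{k+1}}.$$
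Moreover,
$$\Psi_P\ge\lim_{t\to0}\frac{|\langle u,z_t\rangle-t|}{\|z_t-tu\|}=\frac{\langle u,z\rangle}{\|z\|}\ge\sqrt k\,d(z).\tag{A.2}$$
Take $h\in P_\Sigma^\perp(z)$ and $\hat x=\|z\|^2h/\|h\|^2\in\Sigma_k$. Then $\langle\hat x,z\rangle=\|z\|^2$, which gives
$$\|z-\hat x\|=d(z)\|\hat x\|=d(z)\|P(z)-\hat x\|.\tag{A.3}$$
Thus $\beta(P)\ge1/d(z)$, and both lower bounds on $\beta(P)$ follow.

Now suppose $\Psi_P\le1/2$, and let $h_t\in P_\Sigma^\perp(z_t)$. We have $0\le h_t\le z_t$ coordinatewise and $\|h_t\|^2\ge\|z_t\|^2/2$. By (A.2), $\limsup|\cos\angle(u,h_t)|\le\sqrt2\,\Psi_P\le1/\sqrt2$. Since $\sin\angle(z_t,h_t)=d(z_t)$, we get $\Phi_P^2\ge\sqrt2/d(z)^2\ge k/\Psi_P^2$.

It remains to treat $T$. Write $\lambda=\lambda(z)$ for an arbitrary $z$. We have $\langle T(z),z-T(z)\rangle=\lambda\|T(z)\|_1\le\sqrt k\,\lambda\|T(z)\|$ and $\|z-T(z)\|\ge\sqrt{k+1}\,\lambda$. Hence $\Psi_T\le\sqrt{k/(k+1)}$.

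Let $x$ be supported in a set $S$ of size $k$, and put $r=\|(z-x)_S\|$. Some $j\notin S$ has $|z_j|\ge\lambda$, so $0\le\|T(z)_{S^c}\|^2\le\|z_{S^c}\|^2-\lambda^2$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\|T(z)-x\|^2&\le(r+\sqrt k\lambda)^2+\|z_{S^c}\|^2-\lambda^2\\&\le(k+1)(r^2+\lambda^2)+\|z_{S^c}\|^2-\lambda^2\le(k+1)\|z-x\|^2.\end{aligned}$$
The lower bounds force equality in both estimates for $T$. ∎

*Proof of Proposition 2.4.* Suppose that $\hat x\in\Sigma_k$ and $\|z-\hat x\|=\delta\|P(z)-\hat x\|>0$ with $\delta<1$. Choose a symmetric orthogonal matrix $\mathbf O$ (a reflection or the identity) with $\delta\mathbf O(P(z)-\hat x)=z-\hat x$. Set $\mathbf A=(\mathbf I-\delta\mathbf O)^{1/2}$. Then (1.1) becomes
$$x_{j+1}-\hat x=\delta\mathbf O(P(x_j)-\hat x),$$
so $P(x_j)=P(z)$ implies $x_{j+1}=z$. For part 1, use the pair from (A.3), together with (A.2) and $P(0)=0$. For part 2, use any pair with $\|P(z)-\hat x\|>b\|z-\hat x\|$. ∎

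## Appendix B. Proof of Proposition 2.5

Let $K=\{\|x\|_1=1\}$. This is a simplicial $(n-1)$-sphere with vertices $\pm e_j$, and its $(k-1)$-skeleton is $M=K\cap\Sigma_k$. We call the $(k-1)$-simplices *facets*, and single out $\sigma_0=\operatorname{conv}(-e_1,\dots,-e_k)$. We write $\sigma^\circ$ for the relative interior of $\sigma$, and $I=[0,1]$. The notation $x'\preceq x$ means that $x'_jx_j>0$ whenever $x'_j\ne0$.

### B.1. A homotopy with holes

**Lemma B.1.** *Let $2\le k<n$. There are finitely many disjoint closed $k$-dimensional cubes $B_i\subset\sigma_i^\circ\times(0,1)$, $i\ge1$, where $\sigma_i$ is a facet with a marked vertex $v_i$, and a piecewise linear map*
$$H:(M\times I)\setminus\textstyle\bigcup_iB_i^\circ\to M$$
*with the following properties.*

*(a) $H(x,0)\preceq x$ for all $x\in M$.*

*(b) $H(x,1)\preceq-x$ for $x\notin\sigma_0^\circ$, and $H(x,1)\in\mathbb R^k$ for $x\in\sigma_0$.*

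*(c) $\langle H,v_i\rangle\le0$ on $\partial B_i$.*

*(d) For $(x,t)\in B_i$, the coordinate of $x$ along $v_i$ is strictly the largest in modulus.*

*Proof.* **Step 1: cancelling degrees.** Start with $H(x,0)=x$ and $H(x,1)=-x$. The complex $M$ is the $(k-1)$-skeleton of a sphere of dimension at least $k$, so it is $(k-2)$-connected. Hence $H$ extends continuously to $M'\times I$, where $M'$ is the $(k-2)$-skeleton.

For each facet $\sigma$, the map $H$ is now defined on the $(k-1)$-sphere $\partial(\sigma\times I)$. Its class in $H_{k-1}(M;\mathbb Z)$ is a simplicial cycle, since $\dim M=k-1$. Let $\nu_\sigma$ be the coefficient of $\sigma$ in this cycle.

Call two facets $\sigma\neq\sigma'$ adjacent if they lie in a common $k$-simplex $\tau$ of $K$. They then share a $(k-2)$-simplex $\varrho$. For any $j\in\mathbb Z$, we may change $H$ inside the $(k-1)$-cell $\varrho\times I$, keeping its boundary values, by inserting a sphere of class $j\,\partial\tau$. This adds $\pm j\,\partial\tau$ to the cycle of each facet containing $\varrho$, and changes no other cycle. Among those facets, only $\sigma$ and $\sigma'$ occur in $\partial\tau$. So $\nu_\sigma$ and $\nu_{\sigma'}$ each change by $\pm j$, and all other coefficients $\nu$ are unchanged.

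The adjacency graph is connected. Indeed, since $n>k$, one move replaces any vertex by $\pm e_l$ for an unused coordinate $l$, and two moves flip a sign. Working from the leaves of a spanning tree rooted at $\sigma_0$, we can therefore make $\nu_\sigma=0$ for all $\sigma\ne\sigma_0$.

Finally, $H$ maps $\sigma_0\times\{1\}$ into the connected sphere $M\cap\mathbb R^k$, whose fundamental cycle has coefficient $\pm1$ on $\sigma_0$. We insert a multiple of this cycle in $\sigma_0^\circ\times\{1\}$, with values in that sphere, to make $\nu_{\sigma_0}=0$ as well.

**Step 2: filling the prisms.** Fix a facet $\sigma$. Let $K_\sigma$ consist of the simplices of $K$ that do not contain $\sigma$. The sphere $K$, punctured at the barycenter of $\sigma$, deformation retracts radially onto $K_\sigma$. So $K_\sigma$ is contractible, and collapsing it gives a homotopy equivalence
$$Y:=K_\sigma\cup\sigma\to\sigma/\partial\sigma\cong S^{k-1}.$$
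Since $\nu_\sigma=0$, the restriction of $H$ to $\partial(\sigma\times I)$ is null-homotopic in $Y$.

The $(k-1)$-skeleton of $Y$ is $M$. This restriction is therefore homotopic in $M$ to a finite product of boundaries $\partial\tau_i$, with either orientation, of $k$-simplices $\tau_i\not\supset\sigma$. For $k\ge3$ this follows from the Hurewicz theorem. For $k=2$ it follows from van Kampen's theorem, with each factor conjugated by a path. Equivalently, $H$ extends to the $k$-ball $\sigma\times I$ minus finitely many interior points $p_i$, and maps a punctured neighborhood of $p_i$ into $\partial\tau_i$.

Choose a vertex $v_i$ of $\sigma$ that is not in $\tau_i$. Then $\langle\cdot,v_i\rangle\le0$ on $\tau_i$. Since $k\ge2$, a homeomorphism of $\sigma\times I$ fixing the boundary moves the $p_i$ to any prescribed distinct interior points. We place $p_i$ close to $\{v_i\}\times I$ and take for $B_i$ a small cube centered at $p_i$. Now (a)–(d) hold.

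**Step 3: making $H$ piecewise linear.** The domain is a compact polyhedron, so $H$ has a simplicial approximation. Each value of the approximation lies in the smallest simplex containing the original value. Hence (a)–(c) are preserved. ∎

### B.2. The construction

Fix such an $H$. From now on, $C$ denotes constants depending only on $n$ and $k$.

We first fill the holes. Write a point of $B_i$ as $p_i+r(\omega-p_i)$, with $\omega\in\partial B_i$ and $r\in[0,1]$. At this point put $G_0=rH(\omega)$, so that $\|G_0\|_1=r$. Let $G$ be $G_0$ with its coordinate along $v_i$ multiplied by
$$\mu=\max(r,\rho).$$
Outside the cubes put $G=H$. Then $G:M\times I\to\Sigma_k$ is $C$-Lipschitz.

For $w\in\mathbb R^k$, put $F(w)=\|w\|_1H(w/\|w\|_1,1)$, with $F(0)=0$. By (b), $F$ is a Lipschitz map from $\mathbb R^k$ to itself, and $F(w)\preceq-w$ unless all $k$ coordinates of $w$ are negative.

We define $Q$ on $\{\|z\|_\infty=1\}$ and extend it by positive homogeneity. Write $\lambda=\lambda(z)$ and
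$$\zeta_s(z)_j=\operatorname{sign}(z_j)\min\{1,(|z_j|-s)_+/\rho\}.$$
For $\lambda\le3\rho$, the vector $\zeta_\lambda(z)$ has the same signs as $T(z)$ and has sup norm $1$. Let $\pi(z)=\zeta_\lambda(z)/\|\zeta_\lambda(z)\|_1\in M$. On four zones, set
$$W(z)=\begin{cases}T(z),&\lambda\le\rho,\\(2-\lambda/\rho)\,T(z)+(\lambda/\rho-1)\,G(\pi(z),0),&\rho\le\lambda\le2\rho,\\G(\pi(z),\lambda/\rho-2),&2\rho\le\lambda\le3\rho,\\F(\Pi\zeta_{3\rho}(z)),&\lambda>3\rho.\end{cases}$$
By (a), $W$ takes values in $\Sigma_k$. It is $C/\rho$-Lipschitz on each zone. Define
$$Q(z)=\frac{\langle z,W\rangle_+}{N^2}\,W,\qquad N=\max(\|W\|,\theta).$$
The map $Q$ is semialgebraic, takes values in $\Sigma_k$, and fixes $\Sigma_k$.

Continuity needs to be checked only at $\lambda=3\rho$. If $\pi(z)\in\sigma_0^\circ$, the last two formulas for $W$ give positive multiples of $H(\pi(z),1)$, both of norm at least $\theta$. They therefore give the same $Q$. Otherwise both formulas give $W\preceq-z$, and hence $Q=0$.

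### B.3. The estimates

We distinguish three kinds of points $z$.

- **Type I:** $z$ is in the third zone and $(\pi(z),\lambda/\rho-2)\in B_i$ for some $i$. By (d), all coordinates of $\zeta_\lambda(z)$ other than the one along $v_i$ have modulus less than $1$. So $z=v_i+z'$ with $z'\perp v_i$ and $\|z'\|_\infty\le4\rho$. By (c), $\langle v_i,W\rangle\le0$.
- **Type II:** $z$ is in the fourth zone and $\|\Pi z\|_\infty\le4\rho$. Here $W\in\mathbb R^k$.
- **Regular:** all other points. Here $\|W\|_1\ge1/2$ (in the second zone, use (a)). Hence $\|W\|\ge1/(2\sqrt k)\ge\theta$.

At points of type I or II we have
$$\langle z,W\rangle\le4\sqrt k\,\rho\,\|W\|\le\|W\|/4.\tag{B.1}$$
At a point of type I, let $G'$ be the part of $G_0$ orthogonal to $v_i$, which is also the part of $W$ orthogonal to $v_i$. If $\langle z,W\rangle>0$, then $\mu|\langle G_0,v_i\rangle|\le4\rho\|G'\|_1$. Since $\mu\ge\rho$, in that case
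$$r=\|G_0\|_1\le5\|G'\|_1\le5\sqrt k\,\|W\|.\tag{B.2}$$

**Defect.** If $\|W\|\ge\theta$, then $Q(z)$ is the orthogonal projection of $z$ onto a ray, and $\psi_Q(z)=0$. Otherwise (B.1) applies. If $Q(z)\ne0$, it equals $tW/\|W\|$ with $0<t\le\alpha:=\langle z,W\rangle/\|W\|$. Then $\|z-Q(z)\|\ge3/4$ and
$$\psi_Q(z)=\frac{\alpha-t}{\|z-Q(z)\|}\le C\rho.$$

**Restricted Lipschitz constant.** In the first zone, $\|Q(z)-z\|\le\|T(z)-z\|\le\sqrt n\,\lambda$. Elsewhere, $\|Q(z)-z\|\le\|z\|\le\sqrt n\,\lambda/\rho$. Since $\lambda\le\|z-x\|$ for every $x\in\Sigma_k$, we get $\beta(Q)\le1+\sqrt n/\rho$.

**Global Lipschitz constant.** The map $Q$ is continuous, and it is Lipschitz on each of the four polyhedral zones. By homogeneity, it suffices to bound its derivative almost everywhere on the faces of the cube. The derivative vanishes almost everywhere on $\{\langle z,W\rangle\le0\}$. Elsewhere, with a dot denoting the derivative in a unit direction,
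$$\|\dot Q\|\le1+\frac{|\langle z,\dot W\rangle|}N+3\,\frac{\langle z,W\rangle\|\dot W\|}{N^2},\qquad\|\dot W\|\le C/\rho.$$
At regular points this is at most $C/\rho$. At the other points, (B.1) bounds the last term by $C/\theta$. For type II, $|\langle z,\dot W\rangle|\le C$. For type I, differentiating $\langle v_i,W\rangle=\mu\langle v_i,G_0\rangle$ and using (B.2) gives
$$|\langle z,\dot W\rangle|\le|\langle z',\dot W\rangle|+|\langle v_i,\dot W\rangle|\le C+\frac{C(\mu+r)}\rho\le C+\frac{C\|W\|}\rho.$$
In all cases $\|\dot Q\|\le C/\theta+C/\rho\le C/\theta$.

**Mean loss.** If $z$ is uniform on $[0,1]^n$, then $z/\|z\|_\infty$ is uniform on the $n$ faces $\{z_j=1\}$. For $z\ge0$ in the fourth zone, $W\preceq-z$, so $Q(z)=0$. Thus $\psi_Q(z)\ne0$ requires a point of type I with $\langle z,W\rangle>0$ and $\|W\|<\theta$. By (B.2), the point $(x,t)=(\pi(z),\lambda/\rho-2)$ then lies within $C\theta$ of some $p_i$. This constrains the $n-1$ free coordinates of $z$ as follows.

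- The $k-1$ coordinates of $\sigma_i$ other than the one along $v_i$ satisfy $z_j=\rho\,(2+t+x_j/\langle x,v_i\rangle)$, where $\langle x,v_i\rangle\ge1/k$. Each lies in a fixed interval of length $C\rho\theta$.
- One further coordinate equals $\lambda=\rho(2+t)$, so it also lies in such an interval.
- The remaining $n-k-1$ coordinates lie in $[0,3\rho]$.

Hence $\psi_Q\neq0$ with probability at most $C(\rho\theta)^k\rho^{n-k-1}$. Since $\psi_Q\le C\rho$, we obtain $\mathcal R(Q)\le C\rho^n\theta^k$. ∎

## Appendix C. Proof of Theorem 2.6

The lower bound is Theorem 2.3. For the upper bound, put $\kappa=\varepsilon/\sqrt{1-\varepsilon^2}$. Given $z$ and a unit vector $u$, write
$$\alpha=\langle z,u\rangle,\qquad h=\|z-\alpha u\|,\qquad t_1=\alpha-\kappa h.$$
For $t_1\le t\le\alpha$, we have $|\langle u,z-tu\rangle|\le\varepsilon\|z-tu\|$. Also, $t_1<0$ whenever $\alpha<\varepsilon\|z\|$.

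**Lemma C.1.** *If $t_0\le t_1$, then $\|t_1u-x\|\le\max\{\|t_0u-x\|,\ \|z-x\|/\varepsilon\}$ for every $x\in\mathbb R^n$.*

*Proof.* Let $s=t_1-\langle x,u\rangle$. If $s\le0$, then $\|t_1u-x\|\le\|t_0u-x\|$. If $s>0$, let $g$ be the norm of the part of $z-x$ orthogonal to $u$. Since $1+\kappa^{-2}=\varepsilon^{-2}$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\|t_1u-x\|^2&\le s^2+(h+g)^2\le s^2+\varepsilon^{-2}(\kappa^2h^2+g^2)\\&\le\varepsilon^{-2}\big((s+\kappa h)^2+g^2\big)=\varepsilon^{-2}\|z-x\|^2.\end{aligned}$$
This proves the lemma. ∎

Fix $b>\max\{\sqrt{k+1},\sqrt k/\varepsilon\}$ and numbers $1/b<d_1<d_2<\varepsilon/\sqrt k$. By Proposition 2.5, there is a continuous projection $Q$ with $\Psi_Q+\sqrt k\,d_2<\varepsilon$. Let $\chi_1$ and $\chi_2$ be continuous functions of $d(z)$ that decrease affinely from $1$ to $0$ on $[1/b,d_1]$ and on $[d_1,d_2]$ respectively, and are constant on either side. For $z\ne0$, put
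$$z'=\chi_2T(z)+(1-\chi_2)z,\qquad q=Q(z'),\qquad t_0=\chi_1\|T(z)\|.$$
If $q\ne0$, take $u=q/\|q\|$ and set
$$P(z)=\max(t_0,t_1)\,u.$$
Set $P(z)=0$ if $q=0$ or $z=0$. When $\chi_1>0$ we have $q=T(z)$. It follows that $t_0\le\|q\|$, that $t_0u=\chi_1T(z)$, and that $P$ is a projection onto $\Sigma_k$.

**Defect.** We have $\langle z,T(z)\rangle\ge\|T(z)\|^2$, so $t_0\le\alpha$ whenever $t_0>0$. Thus any nonzero value $P(z)=tu$ has $t_1\le t\le\alpha$. This gives $\Psi_P\le\varepsilon$ and $\|P(z)\|\le\|z\|$.

**Continuity.** Only points $z\ne0$ with $q=0$ need attention. Let $z_j\to z$ with $q_j\ne0$. The vector $u_j$ is $k$-sparse, $\|z_j-z_j'\|_\infty\le d_2\|z_j\|$, and $\|z_j'\|\le\|z_j\|$. Therefore
$$\langle z_j,u_j\rangle\le\|q_j\|+\Psi_Q\|z_j'-q_j\|+\sqrt k\,d_2\|z_j\|<\varepsilon\|z_j\|$$
for large $j$. Then $t_1<0$, and $\|P(z_j)\|=t_0\le\|q_j\|\to0$.

**Restricted Lipschitz constant.** Let $x\in\Sigma_k$. By Theorem 2.3, $\|T(z)-x\|\le b\|z-x\|$. If $\chi_1<1$, then $d(z)>1/b$, and for $x\neq0$,
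$$\|z-x\|\ge\|x\|\sin\angle(z,x)\ge d(z)\|x\|\ge\|x\|/b.$$
By convexity, $\|\chi_1T(z)-x\|\le b\|z-x\|$ in all cases. Now $P(z)$ is either $\chi_1T(z)$, or $t_1u$ with $t_1>t_0$. Since $1/\varepsilon\le b$, Lemma C.1 gives $\beta(P)\le b$. As $b$ was arbitrary, the theorem follows. ∎

## Appendix D. Proofs of Theorem 2.7 and Corollary 2.8

**Upper bound.** Let $C_1$ be the constant of Proposition 2.5. For $16\sqrt k\,C_1\le b\le L$, apply that proposition with $\rho=C_1/b$ and $\theta=C_1/L$.

**Lower bound.** Let $P\in\mathcal P_L$ and $b\ge\beta(P)$, so that $b\ge1$. Consider the points
$$z(\xi,s,w)=(\xi,\ s-\|\xi\|_1,\ w),\qquad s\in[\tfrac12,1],\quad\xi\in sD,\quad w\in\big[0,\tfrac1{4nb}\big]^{n-k-1}.$$
This parametrization is injective, has unit Jacobian, and takes values in $[0,1]^n$. Note that $b\|w\|\le1/(4\sqrt k)$. Put $\mu=1/(64kb)$, and fix $s$, $w$ and $p\in[\mu,2\mu]^k$. Then $p$ is interior to $sD$, and $\|p\|\le1/(32\sqrt k)$.

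We first show that $P(z(\xi,s,w))=p$ for some $\xi$. For $\xi\in\partial(sD)$, the point $z(\xi,s,0)$ lies in $\Sigma_k$ and has norm at least $1/(2\sqrt k)$. Hence, for all $\tau\in[0,1]$,
$$\|P(z(\xi,s,\tau w))\|\ge\frac1{2\sqrt k}-b\|w\|>\|p\|.$$
By (A.1), the maps $f_\tau(\xi)=\Pi P(z(\xi,s,\tau w))$ avoid $p$ on $\partial(sD)$. Since $f_0$ is the identity there, $f_1$ has degree one at $p$. So $f_1(\xi)=p$ for some $\xi$, and (A.1) gives the claim.

Next we bound the defect at any such point $z=z(\xi,s,w)$. The restricted Lipschitz inequality with $x=z_{k+1}e_{k+1}$ gives
$$\tfrac12-\|\xi\|_1\le z_{k+1}\le\|p-x\|\le b\|\xi\|_1+\tfrac14.$$
Thus $\|\xi\|_1\ge1/(8b)$, and
$$\langle p,z-p\rangle\ge\mu\|\xi\|_1-4k\mu^2\ge\frac\mu{16b}.$$
Since $\|p\|\le2\sqrt k\,\mu$ and $\|z-p\|\le2$, we get $\psi_P(z)\ge1/(64\sqrt k\,b)$.

Finally, $f_1$ is $\sqrt{k+1}\,L$-Lipschitz and its image contains $[\mu,2\mu]^k$. The preimage of this cube therefore has volume at least $(\mu/(\sqrt{k+1}\,L))^k$. Integrating over $s$ and $w$ yields
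$$\mathcal R(P)\ge\frac12\,(4nb)^{-(n-k-1)}\,\big(64k\sqrt{k+1}\,bL\big)^{-k}\,\frac1{64\sqrt k\,b}=c\,b^{-n}L^{-k}.$$
Taking $b=\beta(P)$ and $L=\operatorname{Lip}(P)$ gives the last assertion of the theorem. ∎

*Proof of Corollary 2.8.* By the Arzelà–Ascoli theorem, $\mathcal P_L$ is compact for locally uniform convergence. The value $\psi_P(z)$ is lower semicontinuous in $P(z)$, so $\mathcal R$ attains its minimum by Fatou's lemma. Theorem 2.7 with $b=L$ gives the order of the minimum. For $P$ as in the statement,
$$c\,\beta(P)^{-n}L^{-k}\le\mathcal R(P)\le\Lambda C\,L^{-n-k},$$
which is the claimed bound. ∎

## Appendix E. Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Fix $x_0\in\mathcal M$ and $0<t<a$. Near $tx_0$, the set $\Sigma$ is a $(p+1)$-manifold. The truncated cone $[0,1]\mathcal M$ is a mod 2 chain with boundary $\mathcal M$, and it generates $H_{p+1}(\Sigma,\Sigma\setminus\{tx_0\};\mathbb Z_2)\cong\mathbb Z_2$. Since $\Sigma$ is contractible, the class of $\mathcal M$ in $H_p(\Sigma\setminus\{tx_0\};\mathbb Z_2)$ is nonzero.

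The inclusion of $\mathcal M$ in $\Sigma\setminus\{tx_0\}$ therefore cannot factor through $\operatorname{conv}\mathcal M$. Hence $P(z)=tx_0$ for some $z\in\operatorname{conv}\mathcal M$. This point has $\langle z,x_0\rangle\ge a$ and $\|z\|\le1$, so $\psi_P(z)\ge(a-t)/(1+t)$. Let $t\to0$. ∎

*Proof of Proposition 3.2.* Set $\tilde P(z)=0$ if $P(z)=0$. Otherwise, let $q(z)$ be the orthogonal projection of $z$ onto the complex line $\mathbb CP(z)$, and set
$$\tilde P(z)=\tfrac12(1+e^{i\phi})\,q(z),\qquad\phi=\pi\,\big(1-2\|P(z)\|/\|z\|\big)_+.$$
This is a projection onto $\Sigma$. It is continuous, because $\|\tilde P(z)\|\le\|z\|$ and $\phi\to\pi$ near any zero of $P$ other than the origin. The factor $\omega=\frac12(1+e^{i\phi})$ satisfies $\operatorname{Re}\omega=|\omega|^2$, so $\langle\tilde P(z),z-\tilde P(z)\rangle=0$.

If $\|P(z)\|\ge\|z\|/2$, then $\|\tilde P(z)-z\|\le\|P(z)-z\|$. Otherwise, $\|\tilde P(z)-z\|\le\|z\|\le2\|P(z)-z\|$. Since $\|P(z)-z\|\le(\beta(P)+1)\|z-x\|$ for all $x\in\Sigma$, the triangle inequality gives $\beta(\tilde P)\le2\beta(P)+3$. ∎
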